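\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\NM}{N_{\mathrm{MH}}}
\allowdisplaybreaks

\title{SuperMinHash Beyond the Variance -- Bernoulli Representation and\\
Optimal Error Exponents for Jaccard Similarity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SuperMinHash is known to estimate the Jaccard index with a smaller variance than MinHash. We extend this result to the whole error distribution. The number of matching components is distributed exactly as a sum of independent Bernoulli variables. Hence SuperMinHash is at least as good as MinHash for every convex loss, and Bernstein's inequality holds with the reduced variance. For sets that are small compared to the signature, its large deviation exponent is at least $\pi^2/6$ times that of MinHash at every similarity and every threshold, and its far tail is of Gaussian rather than Poisson type. We prove that this far-tail exponent is optimal among all unbiased signatures, in a wide range including the leading constant.
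\end{abstract}

\section{Introduction}

The similarity of two finite sets $A$ and $B$ is commonly measured by their Jaccard index
\[
J=\frac{|A\cap B|}{|A\cup B|}.
\]
Minwise hashing replaces each set $D$ by a signature $(h_0(D),\ldots,h_{m-1}(D))$ and estimates $J$ by
\begin{equation}\label{eq:estimator}
\hat J=\frac Nm,\qquad N:=|\{j : h_j(A)=h_j(B)\}|.
\end{equation}
In a search among many sets, one badly estimated pair can spoil the answer. The required signature size is then governed by the tails of $N$, about which the variance says little.

Throughout we write
\[
a:=|A\cap B|,\qquad u:=|A\cup B|,\qquad b:=u-a,\qquad \mu:=mJ.
\]
The $a$ elements of the intersection are called \emph{shared}, and the other $b$ elements of the union \emph{unshared}. To exclude trivial cases we assume $m\ge2$ and $a,b\ge1$. As in \cite{Ertl2017}, hash functions are ideal.

\subsection{MinHash Algorithm}

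MinHash \cite{Broder1997} uses $h_j(D)=\min_{d\in D}r_j(d)$, where all $r_j(d)$ are independent and uniform on $[0,1)$. Its number of matches $\NM$ is binomial with parameters $m$ and $J$, and has variance $mJ(1-J)$. The probability that the estimate is beyond a threshold $x$ decays with $m$ at the exponential rate
\[
\KL(x\|J)=x\ln\frac xJ+(1-x)\ln\frac{1-x}{1-J}.
\]
For small $J$ the upper tail is of Poisson type. Indeed, $\binom mk\ge(m/k)^k$ gives
\begin{equation}\label{eq:poisson}
-\ln P(\NM\ge k)\le k\ln\frac k\mu+m\ln\frac1{1-J}.
\end{equation}

\subsection{SuperMinHash Algorithm}

Ertl \cite{Ertl2017} draws, in addition, an independent uniform permutation $(\pi_0(d),\ldots,\pi_{m-1}(d))$ of $\{0,\ldots,m-1\}$ for each element, and sets
\begin{equation}\label{eq:smh}
h_j(D)=\min_{d\in D}\bigl(\pi_j(d)+r_j(d)\bigr).
\end{equation}
This is a form of Latin hypercube sampling \cite{McKay1979}. His main result is that $\E N=\mu$ and
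\begin{equation}\label{eq:variance}
\sigma^2:=\Var(N)=mJ(1-J)\,\alpha,\qquad
\alpha=1-\frac{\sum_{l=1}^{m-1}l^u\bigl((l+1)^u+(l-1)^u-2l^u\bigr)}{(m-1)^{u-1}m^u(u-1)}<1.
\end{equation}
He also shows that one pass over $n$ distinct elements computes the signature in expected time $\mathcal O(n+m\log^2m)$. The bracket in \eqref{eq:variance} is at least $u(u-1)l^{u-2}$. Comparing the sum with an integral gives $1-\alpha\ge\frac u{2u-1}(1-\frac1m)^u$, and so
\begin{equation}\label{eq:half}
\alpha\le\frac12+\frac u{2m}.
\end{equation}

\subsection{Fast Similarity Sketching and Later Work}

Fast similarity sketching \cite{Dahlgaard2017} takes expected time $\mathcal O(n+m\log m)$, and its number of matches satisfies the classical Chernoff bounds, such as
\begin{equation}\label{eq:chernoff}
P(N\ge(1+\delta)\mu)\le\Bigl(\frac{e^\delta}{(1+\delta)^{1+\delta}}\Bigr)^{\mu}.
\end{equation}
This is the strongest published tail guarantee that we know for fast signatures of this kind. It holds for MinHash too, so it shows no benefit from dependence between components.

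Other work has concentrated on speed and on the second moment. It includes one permutation hashing with densification \cite{Li2012,Li2019}, and C-MinHash \cite{Li2022,Kang2026}. ProbMinHash \cite{Ertl2020} and SetSketch \cite{Ertl2021} have correlated variants whose estimation error is reduced in the same way as for SuperMinHash.

\subsection{Outline}

We show that $N$ is a sum of independent Bernoulli variables for all $m$, $A$ and $B$ (Theorem~\ref{thm:bernoulli}). This turns the comparison of variances in \eqref{eq:variance} into a comparison for all convex losses and for the tails. We then prove tail bounds whose exponent exceeds that of \eqref{eq:poisson} and \eqref{eq:chernoff} by an unbounded factor (Theorem~\ref{thm:gauss}), and we determine the large deviation rate for $1\ll u\ll m$ (Theorem~\ref{thm:ldp}). Theorem~\ref{thm:lower} is a matching far-tail lower bound for all unbiased signatures. Finally, we observe that the signature can be computed in one pass within the time bound of fast similarity sketching. The longer proofs are in the appendix.

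The comparison with \cite{Dahlgaard2017} concerns its proven guarantee. That sketch is generated by a related process, and we do not claim that its true tails are worse.

\section{Error Distribution of SuperMinHash}

\subsection{Rounds}\label{sec:rounds}

We view \eqref{eq:smh} as a process with rounds $l=0,\ldots,m-1$. In round $l$, each $d\in A\cup B$ \emph{offers} the value $l+r_j(d)$ to the component $j$ with $\pi_j(d)=l$. Offers are processed in increasing order. The orders of the $u$ elements in the different rounds are thus uniform, independent of each other, and independent of the permutations.

A component is \emph{free} until it receives its first offer, and the element making that offer \emph{wins} it. Almost surely, $h_j(A)=h_j(B)$ if and only if the winner of $j$ is shared. Let $Y_{d,l}$ indicate that $d$ wins in round $l$. Then
\[
N=\sum_{d\in A\cap B}\ \sum_{l=0}^{m-1}Y_{d,l}.
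\]

In round $l$, the target of $d$ is uniform among the $m-l$ components that $d$ has not yet visited. These include all free components. Therefore, given all the orders and all earlier offers,
\begin{equation}\label{eq:step}
P(\text{the next offer wins})=\frac f{m-l},
\end{equation}
where $f\le m-l$ is the current number of free components. Let $f_l$ be the number of free components before round $l$, and let $K_l=f_l-f_{l+1}$. Since \eqref{eq:step} does not depend on who makes the offer, the winners of round $l$ form a uniform $K_l$-subset of $A\cup B$, given $K_l$ and the earlier rounds.

\subsection{Precision}

A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane $\Hp$.

\begin{theorem}\label{thm:bernoulli}
The polynomial $\E\prod_{d,l}y_{d,l}^{Y_{d,l}}$ is stable. The count $N$ has the distribution of a sum of $m$ independent Bernoulli variables. The family $(Y_{d,l})$ is negatively associated, and so is the family of the $m$ match indicators.
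\end{theorem}

The proof in Appendix~\ref{app:bernoulli} rests on the observation that the step \eqref{eq:step} acts on generating functions as a polar derivative. The closest earlier result we know is due to Vatutin and Mikhailov \cite{Vatutin1982}. It gives a Bernoulli representation for the number of empty cells in group allocations, which here is $f_l$. Our theorem also tracks who fills the cells. It uses the theory of stable generating polynomials developed by Borcea, Br\"and\'en and Liggett \cite{BBL2009}.

\begin{corollary}\label{cor:precision}
The following hold for all $m$, $A$ and $B$.
\begin{enumerate}
\item[(i)] $\E\varphi(N)\le\E\varphi(\NM)$ for every convex $\varphi$. The inequality is strict if $\varphi$ is strictly convex.
\item[(ii)] $P(N\ge k)\le P(\NM\ge k)$ for all integers $k\ge\mu+1$, and $P(N\le k)\le P(\NM\le k)$ for all integers $k\le\mu-1$.
\item[(iii)] For $t>0$, both $P(N\ge\mu+t)$ and $P(N\le\mu-t)$ are at most
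\[
\exp\Bigl(-\frac{t^2}{2mJ(1-J)\alpha+2t/3}\Bigr).
\]
\item[(iv)] The distribution function of $(N-\mu)/\sigma$ is within $1/\sigma$ of the standard normal one.
\end{enumerate}
\end{corollary}

\begin{proof}
Hoeffding \cite[Theorems 3 and 4]{Hoeffding1956} proved (i) and (ii) for every sum of $m$ independent Bernoulli variables with mean $\mu$, with strictness in (i) unless all success probabilities agree. They do not agree here, because $\alpha<1$. Parts (iii) and (iv) are the Bernstein and Berry--Esseen inequalities for such a sum, whose variance is \eqref{eq:variance}.
\end{proof}

The choice $\varphi(N)=(N-\mu)^2$ recovers the variance comparison of \cite{Ertl2017}. If $u=o(m)$ and $t=o(mJ(1-J))$, then by \eqref{eq:half} the exponent in (iii) is asymptotically at least twice the corresponding one for MinHash. Thus half the signature size also suffices at high confidence levels.

\subsection{Tail Probabilities}

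Farther from the mean, the gain is much larger than the variance suggests. The reason is that an element wins at most once per round. To win many components, the shared elements need many rounds, and during all of them the unshared elements have to miss these components.

\begin{theorem}\label{thm:gauss}
For all $m$, $A$, $B$ and $t\ge0$,
\begin{align}
\max\bigl(P(N\ge\mu+t),\,P(N\le\mu-t)\bigr)&\le\exp\Bigl(-\frac{t^2}{2\mu+a/2}\Bigr),\label{eq:subgauss}\\
P(N\ge\mu+a+t)&\le\exp\Bigl(-\frac{t^2}{2\mu}\Bigr).\label{eq:fartail}
\end{align}
The same bounds hold with $(m-N,\,m-\mu,\,b)$ in place of $(N,\mu,a)$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. If $u\le m$, then $a\le\mu$ and $b\le m-\mu$, so for every $\varepsilon>0$
\[
P(|\hat J-J|\ge\varepsilon)\le2\exp\Bigl(-\frac{2m\varepsilon^2}{5\min(J,1-J)}\Bigr).
\]
MinHash satisfies no bound of this form, whatever the constant, because $P(\NM=m)=J^m$. For $k\gg\mu+a$, the exponent $k\ln(k/\mu)$ of \eqref{eq:poisson} and \eqref{eq:chernoff} is replaced by $k^2/(2\mu)$.

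For fixed $J$, the exponential rate has an explicit description. Define
\begin{equation}\label{eq:lambda}
\Lambda_J(\theta):=\int_0^\theta\frac{1-e^{-Js}}{1-e^{-s}}\,ds,\qquad
I_J(x):=\sup_{\theta\in\mathbb R}\bigl(\theta x-\Lambda_J(\theta)\bigr).
\end{equation}

\begin{theorem}\label{thm:ldp}
Let $m\to\infty$ along pairs of sets with fixed Jaccard index $J$ and $u=o(m)$. For $J<x<1$,
\[
\liminf\Bigl(-\frac1m\ln P(\hat J\ge x)\Bigr)\ge I_J(x).
\]
If also $u\to\infty$, the limit exists and equals $I_J(x)$. The same holds for $P(\hat J\le x)$ when $0<x<J$. Moreover,
\begin{equation}\label{eq:pi}
I_J(x)\ge\frac{\pi^2}6\KL(x\|J)\qquad\text{for all }J,x\in(0,1).
\end{equation}
The constant $\pi^2/6$ cannot be increased, and $I_J(x)/\KL(x\|J)\to2$ as $x\to J$.
\end{theorem}

The proof is in Appendix~\ref{app:ldp}. For small sets, SuperMinHash with $m$ components therefore has error exponents at least as large as MinHash with $1.64\,m$ components, simultaneously for all similarities and thresholds.

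\subsection{Optimality}

We now ask whether some other signature has a better far tail. An \emph{unbiased scheme} is any random map from the nonempty finite subsets of an infinite universe to $m$-tuples, such that the estimator \eqref{eq:estimator} satisfies $\E\hat J=J$ for all pairs. There is no restriction on running time, on the size of the components, or on their dependence. For such a scheme, let $P^*(k)$ be the supremum of $P(N\ge k)$ over all pairs with the given values of $a$ and $b$.

\begin{theorem}\label{thm:lower}
Every unbiased scheme, even one designed for the given $a$, $b$ and integer $k$, satisfies the following.
\begin{enumerate}
\item[(i)] If $1\le k\le m/16$, then $P^*(k)\ge\frac km\exp(-9k^2/\mu)$.
\item[(ii)] If $a\ge\sqrt m$, $k/(\mu+a)\to\infty$ and $k/m\to0$, then
\[
P^*(k)\ge\exp\Bigl(-(1+o(1))\frac{k^2}{2\mu}\Bigr).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $k\ge2(\mu+a)$, inequality \eqref{eq:fartail} gives $P(N\ge k)\le\exp(-k^2/(8\mu))$. By (i), this exponent is optimal up to a constant factor whenever $k\le m/16$ and $k^2/\mu\ge\ln m$. In the range of (ii) the two bounds agree to first order. There SuperMinHash satisfies
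\[
-\ln P(N\ge k)\sim\frac{k^2}{2\mu},
\]
and no unbiased scheme does better.

\subsection{Runtime}

The signature \eqref{eq:smh} can be computed within the time bound of \cite{Dahlgaard2017}, in one pass and regardless of duplicates. This bound is not a new record. We combine the round-wise processing of \cite{Dahlgaard2017} with a buffer, as in \cite{Ertl2020}, to show that the above guarantees cost no extra time.

Let \textsc{Offer}$(d,L)$ apply the offers of $d$ from rounds $0,\ldots,L-1$ to the current signature. With the lazily initialized shuffle of \cite{Ertl2017}, this takes time $\mathcal O(L)$.

\begin{algorithm}[h]
\caption{Buffered calculation of the signature \eqref{eq:smh}.}\label{alg:buffer}
\begin{algorithmic}
\State $(h_0,\ldots,h_{m-1})\gets(\infty,\ldots,\infty)$, \ $L\gets0$
\State read input into a hash set $V$ until $|V|=\lceil m\ln m\rceil$ or the input ends
\While{some $h_j$ is infinite}\Comment{maintained by a counter}
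\State $L\gets\min(m,\max(1,2L))$
\State call \textsc{Offer}$(d,L)$ for all $d\in V$
\EndWhile
\State call \textsc{Offer}$(d,L)$ for each remaining input item $d$
\end{algorithmic}
\end{algorithm}

After the loop all $h_j$ are below $L$, so the omitted offers cannot change the signature. Let $v=|V|\ge1$, and let $L^*$ be the number of rounds that $V$ needs to fill all components. A union bound gives $P(L^*>l)\le me^{-vl/m}$, and hence
\[
\E L^*\le1+\frac mv(1+\ln m).
\]
The loop costs $\mathcal O(vL^*)$ and ends with $L<2L^*$. Further input exists only if $v\ge m\ln m$, and then $\E L=\mathcal O(1)$. For every fixed input sequence of length $n$, the expected time is therefore $\mathcal O(n+m\log m)$. The price is a buffer of $\mathcal O(m\log m)$ elements.

\section{Conclusion}

The advantage of SuperMinHash over MinHash extends from the variance to every convex loss and to the tails. For small sets the error exponent improves by a factor of at least $\pi^2/6$, and in the far tail by an unbounded factor that no unbiased signature can substantially exceed. Our optimality result is confined to the far tail. We leave open whether the whole rate function $I_J$ is optimal for $\sqrt m\ll u\ll m$, and whether the tail bounds hold for practical families of hash functions.

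\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:bernoulli}}\label{app:bernoulli}

We use two published results.
\begin{itemize}
\item \emph{Grace--Walsh--Szeg\H o} \cite{Rahman2002}: if a complex polynomial $F(y_1,\ldots,y_u)$ is symmetric and has degree at most one in each variable, and $y_1,\ldots,y_u\in\Hp$, then $F(y_1,\ldots,y_u)=F(y,\ldots,y)$ for some $y\in\Hp$.
\item Binary random variables with a stable generating polynomial are negatively associated \cite[Section 4.2]{BBL2009}.
\end{itemize}

Fix a round $l$ and put $c=m-l$. On polynomials in $x$ of degree at most $c$, define
\[
T_y\,g:=g+\frac{y-x}c\,\frac{\partial g}{\partial x}.
\]
Then $T_y\,x^f=(1-\frac fc)\,x^f+\frac fc\,y\,x^{f-1}$. By \eqref{eq:step}, $T_y$ describes one offer, where $x$ marks free components and $y$ marks a win. It does not raise the degree in $x$.

If $g$ has no zero in $\Hp$ and $y\in\Hp$, then $T_yg$ has no zero in $\Hp$. This is Laguerre's theorem on polar derivatives, and we recall its proof. Let $z_1,\ldots,z_r$ be the zeros of $g$, and let $x\in\Hp$. Then
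\[
\frac{T_yg(x)}{g(x)}=\frac1c\Bigl(c-r+\sum_{i=1}^r\frac{y-z_i}{x-z_i}\Bigr).
\]
The map $z\mapsto(y-z)/(x-z)$ sends the closed lower half-plane, together with $\infty$, onto a closed disk (a point if $x=y$). This disk contains $1$ but not $0$. The right side is an average of $c$ points of the disk, so it is nonzero.

Now consider
\[
F_l:=\E\Bigl[x^{f_l}\prod_{i<l}\prod_d y_{d,i}^{Y_{d,i}}\Bigr].
\]
The polynomial $F_0=x^m$ is stable. Suppose $F_l$ is stable. Its degree in $x$ is at most $c$. Fixing the other variables in $\Hp$ and applying Laguerre's theorem $u$ times shows that
\[
T_y^uF_l=\E\Bigl[x^{f_{l+1}}\,y^{K_l}\prod_{i<l}\prod_d y_{d,i}^{Y_{d,i}}\Bigr]
\]
is stable. The winners of round $l$ are a conditionally uniform $K_l$-subset. Hence $F_{l+1}$ is symmetric in the $u$ new variables $y_{d,l}$, and it has degree at most one in each of them. Setting them all equal to $y$ gives $T_y^uF_l$. By Grace--Walsh--Szeg\H o, $F_{l+1}$ is stable. Since $f_m=0$, the polynomial $F_m$ is the one in the theorem. It is stable by induction, so the $Y_{d,l}$ are negatively associated.

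Substitute $y_{d,l}=v$ for shared $d$ and $y_{d,l}=w$ for unshared $d$. This gives $\E[v^Nw^{m-N}]\ne0$ for all $v,w\in\Hp$. Every complex number outside $(-\infty,0]$ is such a ratio $v/w$. So all zeros of $\E z^N$ are real and nonpositive. Since its degree is at most $m$ and its value at $1$ is $1$,
\[
\E z^N=\prod_{i=1}^m(1-\xi_i+\xi_iz)\qquad\text{with }\xi_i\in[0,1].
\]
This is the Bernoulli representation.

Finally, the match indicators are exchangeable. Their generating polynomial is thus symmetric, has degree at most one in each variable, and has diagonal $\E z^N$. By Grace--Walsh--Szeg\H o it is stable, so these indicators are negatively associated too. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $\lambda=u/m$, so that $\mu=a/\lambda$. Let $p_l=\E Y_{d,l}$, with $p_l=0$ for $l\ge m$, and let
\[
q_l:=\frac{e^{-\lambda l}-e^{-\lambda(l+1)}}\lambda<e^{-\lambda l}.
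\]
We have $\E f_l=m(1-l/m)^u$ for $l\le m$. By symmetry between the elements,
\begin{equation}\label{eq:tails}
\sum_{i\ge l}p_i=\frac{\max(0,1-l/m)^u}\lambda\le\frac{e^{-\lambda l}}\lambda=\sum_{i\ge l}q_i,
\end{equation}
with equality for $l=0$.

Fix $\theta\in\mathbb R$ and put $c=e^\theta-1$. The numbers $\kappa_l=c/(1+cq_l)$ are bounded and nondecreasing in $l$. Concavity of the logarithm, summation by parts and \eqref{eq:tails} give
\[
\sum_l\ln\frac{1+cp_l}{1+cq_l}\le\sum_l\kappa_l(p_l-q_l)=\sum_{l\ge1}(\kappa_l-\kappa_{l-1})\sum_{i\ge l}(p_i-q_i)\le0.
\]
Negative association yields $\E e^{\theta N}\le\prod_l(1+cp_l)^a$. Therefore
\begin{equation}\label{eq:mgf}
\ln\E e^{\theta N}\le aG(\theta),\qquad G(\theta):=\sum_{l\ge0}\ln\bigl(1+(e^\theta-1)q_l\bigr).
\end{equation}
Here $G(0)=0$ and $G'(0)=1/\lambda$.

Let $\phi(x)=e^x/(1+e^x)^2$. This function is unimodal, with maximum $1/4$ and integral $1$. We have $G''(\theta)=\sum_l\phi(x_l)$, where $x_l=\theta+\ln\frac{q_l}{1-q_l}$ and $x_l-x_{l+1}\ge\lambda$. The integral of $\phi$ between $x_{l+1}$ and $x_l$ is at least $\lambda\min(\phi(x_l),\phi(x_{l+1}))$. By unimodality, these minima run through all terms of the sum except a largest one. Hence $G''\le1/\lambda+1/4$, and
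\[
\ln\E e^{\theta(N-\mu)}\le\Bigl(\mu+\frac a4\Bigr)\frac{\theta^2}2.
\]
Markov's inequality gives \eqref{eq:subgauss}.

For $\theta>0$, the function $q\mapsto e^\theta q/(1+cq)$ is increasing and equals $1$ at $q=1$. Using $q_l<e^{-\lambda l}$, we get
\[
G'(\theta)=\sum_l\frac{e^\theta q_l}{1+cq_l}
\le1+\int_0^\infty\frac{e^\theta e^{-\lambda s}}{1+ce^{-\lambda s}}\,ds
=1+\frac\theta{\lambda(1-e^{-\theta})}\le1+\frac{1+\theta}\lambda.
\]
So $\ln\E e^{\theta N}\le(a+\mu)\theta+\mu\theta^2/2$, and the choice $\theta=t/\mu$ gives \eqref{eq:fartail}. Exchanging shared and unshared elements proves the last claim. \qed

\section{Proof of Theorem~\ref{thm:ldp}}\label{app:ldp}

We show that
\begin{equation}\label{eq:limit}
\limsup\frac1m\ln\E e^{\theta N}\le\Lambda_J(\theta),
\end{equation}
with convergence to $\Lambda_J(\theta)$ if $u\to\infty$. Exchanging shared and unshared elements corresponds to the identity
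\begin{equation}\label{eq:symmetry}
\Lambda_J(\theta)=\theta+\Lambda_{1-J}(-\theta),
\end{equation}
which is checked by differentiation. We may therefore fix $\theta>0$.

\paragraph{Two auxiliary functions.}
For $s\in[0,\theta]$ let
\[
p(s):=1-e^{-Js}\,\frac{e^\theta-e^s}{e^\theta-1},\qquad
p'(s)=e^{-Js}\,\frac{Je^\theta+(1-J)e^s}{e^\theta-1}>0.
\]
This is a bijection onto $[0,1]$. Write $s(p)$ for its inverse, and define $\psi(p)$ by
\[
pe^{-\psi}=e^{-Js}\,\frac{e^s-1}{e^\theta-1}.
\]
Both $s$ and $\psi$ extend smoothly to $[0,1]$. Let $C=C(J,\theta)$ be a Lipschitz constant for both. Substitution shows that
\begin{equation}\label{eq:identity}
1-p+pe^{\theta\chi-\psi(p)}=e^{(\chi-J)s(p)}\qquad\text{for }\chi\in\{0,1\}.
\end{equation}
In particular $0\le\psi\le\theta$. For $p>0$, the number $\psi(p)$ is the unique root of
\[
\Phi(p,\psi):=J\ln(1-p+pe^{\theta-\psi})+(1-J)\ln(1-p+pe^{-\psi}).
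\]
The function $\Phi$ is decreasing in $\psi$, concave in $p$, and zero at $p=0$. Hence $\Phi(\tilde p,\psi(p))\le0$ for $\tilde p>p$, which shows that $\psi$ is nonincreasing.

Implicit differentiation at fixed $p$ gives $\partial\psi/\partial\theta=Je^\theta/(Je^\theta+(1-J)e^s)\in(0,1)$. Thus
\[
\frac d{d\theta}\int_0^1\psi\,dp=\int_0^\theta\frac{Je^{-Js}}{1-e^{-\theta}}\,ds=\Lambda_J'(\theta).
\]
Since $0\le\psi\le\theta$, it follows that $\int_0^1\psi\,dp=\Lambda_J(\theta)$.

\paragraph{A martingale.}
Condition on the orders within the rounds, and number the offers of the first $L<m$ rounds by $t$. Let $P_t$ be the probability \eqref{eq:step}, let $Y_t$ indicate a win, and let $\chi_t$ indicate that the offering element is shared. Put
\[
N_L:=\sum_t\chi_tY_t,\qquad \Psi:=\sum_tY_t\,\psi(P_t),\qquad \Delta:=\sum_t(\chi_t-J)\,s(P_t).
\]
By \eqref{eq:identity}, each factor $\exp\bigl(Y_t(\theta\chi_t-\psi(P_t))-(\chi_t-J)s(P_t)\bigr)$ has conditional mean $1$ given the past. Therefore
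\begin{equation}\label{eq:martingale}
\E\exp(\theta N_L-\Psi-\Delta)=1.
\end{equation}
Within round $l$, the $u$ numbers $\chi_t-J$ sum to zero, and $s(P_t)$ varies by at most $CK_l/(m-l)$. Since $\sum_lK_l\le m$, we always have
\begin{equation}\label{eq:delta}
|\Delta|\le\frac{Cum}{m-L}.
\end{equation}

\paragraph{Upper bound.}
Fix $0<\varepsilon<1/2$ and take $L=\lfloor(1-\varepsilon)m\rfloor$. Each value of $f$ accounts for at most one win, and $P_t\ge f/m$. So
\[
\Psi\le\sum_{f=1}^m\psi(f/m)\le m\Lambda_J(\theta).
\]
Also $N\le N_L+f_L\le N_L+\varepsilon m+1$. Now \eqref{eq:martingale} and \eqref{eq:delta} give
\[
\ln\E e^{\theta N}\le m\Lambda_J(\theta)+Cu/\varepsilon+\theta(\varepsilon m+1).
\]
As $u=o(m)$ and $\varepsilon$ is arbitrary, \eqref{eq:limit} follows.

\paragraph{Lower bound.}
Assume $u\to\infty$ and take $L=\lceil\varepsilon m\rceil$, so that $\Delta=\mathcal O(u)$. A union bound over sets of components that receive no offer gives
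\[
P(f_L>\varepsilon m)\le2^m(1-\varepsilon)^{uL}\le2^me^{-\varepsilon^2um}.
\]
The integrand in \eqref{eq:martingale} is at most $e^{\theta m+\mathcal O(u)}$, so this event contributes $o(1)$ to it. On the complementary event, every $f>\varepsilon m$ accounts for a win. For that win, $P_t-f/m=\frac{fl}{m(m-l)}\le l/m<\varepsilon$. Consequently,
\[
\Psi\ge\sum_{\varepsilon m<f\le m}\bigl(\psi(f/m)-C\varepsilon\bigr)\ge m\Lambda_J(\theta)-(C+\theta)\varepsilon m-\theta.
\]
Together with $N\ge N_L$, this yields
\[
\ln\E e^{\theta N}\ge m\Lambda_J(\theta)-(C+\theta)\varepsilon m-\mathcal O(u),
\]
which proves the claimed convergence.

\paragraph{Tail probabilities.}
Let $g(y)=\ln(\sinh(y)/y)$. This function is even, and $g'$ is increasing with $|g'|<1$. From \eqref{eq:lambda},
\begin{equation}\label{eq:logit}
\ln\frac{\Lambda_J'(\theta)}{1-\Lambda_J'(\theta)}=\ln\frac J{1-J}+\frac\theta2+g\Bigl(\frac{J\theta}2\Bigr)-g\Bigl(\frac{(1-J)\theta}2\Bigr).
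\end{equation}
Hence $\Lambda_J$ is smooth and strictly convex, with $\Lambda_J'(0)=J$ and $\Lambda_J''(0)=J(1-J)/2$. The upper bounds on the tail probabilities follow from \eqref{eq:limit} and Markov's inequality.

The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{Dembo1998} states that an everywhere finite and differentiable limit of $\frac1m\ln\E e^{\theta N}$ implies a large deviation principle for $N/m$, with the Legendre transform as rate. This gives the exact limits for $u\to\infty$. The value of $\Lambda_J''(0)$ gives the ratio $2$ as $x\to J$.

\paragraph{The constant $\pi^2/6$.}
Let $\gamma=\pi^2/6$ and $M_J(\theta)=\gamma\ln(1-J+Je^{\theta/\gamma})$. The Legendre transform of $M_J$ is $\gamma\KL(x\|J)$, so \eqref{eq:pi} follows from $\Lambda_J\le M_J$. Since $M_J$ also satisfies \eqref{eq:symmetry}, it suffices to show
\[
\Gamma(t):=M_J(-t)-\Lambda_J(-t)\ge0\qquad\text{for }t\ge0.
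\]
By \eqref{eq:logit}, $\Gamma'(t)$ has the sign of
\[
\frac1\gamma-\frac12-\frac12\int_J^{1-J}g'(vt/2)\,dv.
\]
This expression is positive if $J\ge1/2$, and decreasing in $t$ if $J<1/2$. So $\Gamma'$ changes sign at most once, from positive to negative, and $\Gamma\ge\min(\Gamma(0),\Gamma(\infty))$. Clearly $\Gamma(0)=0$. Moreover,
\[
-\Lambda_J(-\infty)=\int_0^\infty\frac{e^{Js}-1}{e^s-1}\,ds=\sum_{i\ge1}\zeta(i+1)J^i,
\qquad
\Gamma(\infty)=\sum_{i\ge1}\Bigl(\zeta(i+1)-\frac\gamma i\Bigr)J^i.
\]
The last series is nonnegative, because $\zeta(2)=\gamma$ and $\gamma/i<1$ for $i\ge2$. This proves \eqref{eq:pi}. Finally,
\[
\lim_{x\to0}\frac{I_J(x)}{\KL(x\|J)}=\frac{\sum_{i\ge1}\zeta(i+1)J^i}{-\ln(1-J)},
\]
which tends to $\gamma$ as $J\to0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Reduction to independent vectors.}
Broder and Mitzenmacher \cite{Broder2001} showed that unbiased sampling schemes arise from minwise independent permutations. We give the argument in the form we need.

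Restrict the scheme to a set $\Omega$ of $M$ elements. Let $h=h_j$ for a uniformly random $j$, so that $P(h(A)=h(B))=J$. For $d\in A$, the events $h(A)=h(\{d\})$ are almost surely disjoint and have probability $1/|A|$ each. So almost surely exactly one of them occurs. Call the corresponding element $s(A)$. Then $h(A)=h(B)$ if and only if $s(A)=s(B)$.

For $A\subseteq B$, the event $s(A)=s(B)$ is contained in the event $s(B)\in A$, and both have probability $|A|/|B|$. Thus they coincide almost surely. It follows that $s(A)$ is the first element of $A$ in the order $d_1=s(\Omega)$, $d_2=s(\Omega\setminus\{d_1\})$, and so on. Almost surely, then, each component is given by a linear order of $\Omega$.

Fix these $m$ orders. Draw $d$ uniformly from $\Omega$ and $U$ uniformly from $[0,1)$, and set
\[
z_j=\frac{\operatorname{rank}_j(d)-1+U}M.
\]
The law $\nu$ of $z\in[0,1]^m$ has uniform marginals. Draw $a$ shared and $b$ unshared elements independently in this way. They are distinct with probability at least $1-u^2/M$. In that case $N$ is the number of coordinates in which the minimum of the shared vectors is below the minimum of the unshared vectors. Let $P_\nu$ refer to this count for independent vectors with law $\nu$. Averaging over the scheme and letting $M\to\infty$ gives
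\[
P^*(k)\ge\inf_\nu P_\nu(N\ge k),
\]
where $\nu$ ranges over all laws with uniform marginals. All estimates below are uniform in $\nu$.

\paragraph{Part (i).}
Let $\tau=4k/(am)$, so that $a\tau\le1/4$. Let $H_j$ be the minimum of the shared vectors in coordinate $j$. Then
\[
P(H_j\le\tau)=1-(1-\tau)^a\ge a\tau-(a\tau)^2/2\ge3k/m.
\]
The number of coordinates with $H_j\le\tau$ has mean at least $3k$ and is at most $m$. It is therefore at least $2k$ with probability at least $k/m$. Fix shared vectors for which this happens, and fix a set $S$ of $2k$ such coordinates.

For $y\sim\nu$, let $X$ count the $j\in S$ with $y_j\le H_j$. Then $\E X\le2k\tau\le k/2$. A uniform $k$-subset of $S$ avoids these coordinates with probability $\omega(X)$, where
\[
\omega(t)=\binom{2k-t}k\Big/\binom{2k}k.
\]
The sequence $\omega$ is convex. For integers $t\le k/2+1$ it satisfies $\omega(t)=\prod_{i=0}^{t-1}\frac{k-i}{2k-i}\ge3^{-t}$. Jensen's inequality for its linear interpolation gives $\E\omega(X)\ge3^{-2k\tau}$.

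So there is a $k$-subset $R\subset S$ with $\nu(y_j>H_j\text{ for all }j\in R)\ge3^{-2k\tau}$. If all $b$ unshared vectors have this property, then $N\ge k$. Since $2k\tau b\le8k^2/\mu$ and $8\ln3<9$, part (i) follows.

\paragraph{Part (ii).}
The core is a convexity argument in the style of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST1954}. We precede it with a reweighting, because the number of small coordinates may vary greatly between vectors.

Fix $0<\varepsilon<1$ and put
\[
\tau=\frac{(1+\varepsilon)k}{am},\qquad \rho=m\tau,\qquad \beta=\frac{m\tau^2}2,\qquad \eta=\sqrt\beta+\frac1{\sqrt a}.
\]
The assumptions give $\rho\to\infty$, $a\tau\to0$ and $\beta\le2(k/m)^2\to0$. They also give
\begin{equation}\label{eq:params}
\eta\to0,\qquad \beta/\eta\to0,\qquad a\eta\to\infty,\qquad a\eta\ln m=\mathcal O\bigl((k/\sqrt m+\sqrt a)\ln m\bigr)=o(k).
\end{equation}

\emph{Reweighting.} Let $\ell(z)=|\{j:z_j\le\tau\}|$, which has mean $\rho$ under $\nu$. Let $w(z)=1-\eta+\eta\,\ell(z)/\rho$. Define a law $\nu'$ on pairs $(z,T)$ as follows.
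\begin{itemize}
\item Draw $z$ with density $w$ relative to $\nu$.
\item Round $(1-\eta)\ell(z)/w(z)$ randomly to an adjacent integer, preserving the mean.
\item Let $T$ be a uniform subset of $\{j:z_j\le\tau\}$ of that size.
\end{itemize}
Given $z$, each $j$ with $z_j\le\tau$ belongs to $T$ with probability $(1-\eta)/w(z)$. Hence
\begin{equation}\label{eq:marked}
\nu'(j\in T,\ z_j\in dt)=(1-\eta)\,dt\ \text{ on }[0,\tau],\qquad |T|\le\frac\rho\eta+1\le\frac{2\rho}\eta.
\end{equation}
Write $\ln^+x=\max(0,\ln x)$. The function $x\ln^+x$ is convex and $\ell/\rho\le m$, so
\begin{equation}\label{eq:entropy}
\E_{\nu'}\ln^+w=\E_\nu[w\ln^+w]\le\eta\,\E_\nu\bigl[(\ell/\rho)\ln^+(\ell/\rho)\bigr]\le\eta\ln m.
\end{equation}

\emph{Conditioning.} Say that $y$ \emph{spares} $(z,T)$ if $y_j>z_j$ for all $j\in T$. Let $p(y)$ be the $\nu'$-probability of the pairs spared by $y$. By \eqref{eq:marked} and a union bound,
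\[
\E_\nu[1-p]\le m\int_0^\tau t\,dt=\beta.
\]
Draw $a$ independent pairs $(z^i,T_i)$ from $\nu'$, and an independent $y$ from $\nu$. By Jensen's inequality, $y$ spares all the pairs with probability
\begin{equation}\label{eq:Z}
Z:=\E_\nu[p^a]\ge(1-\beta)^a.
\end{equation}
Let $Q$ be the joint law conditioned on this event. Define the event
\[
\mathcal G:=\Bigl\{\Bigl|\bigcup_iT_i\Bigr|\ge k\ \text{ and }\ \prod_iw(z^i)\le e^k\Bigr\}.
\]
We claim that $Q(\mathcal G)\to1$.

Under $Q$, the vector $y$ has density proportional to $p^a$. This favors large values of $p$, so $\E_Q[1-p]\le\beta$. By Markov's inequality and \eqref{eq:params}, we have $1-p(y)\le\sqrt{\beta\eta}=o(\eta)$ with probability $1-o(1)$. Fix such a $y$. The pairs are then independent, each with law $\nu'$ conditioned on an event of probability $p=1-o(\eta)$. We obtain three estimates.
\begin{itemize}
\item By \eqref{eq:marked}, $(1-\eta)\rho-(1-p)2\rho/\eta\le\E|T_i|\le\rho/p$ and $\Var|T_i|\le2\rho^2/(\eta p)$. As $a\eta\to\infty$, Chebyshev's inequality gives $\sum_i|T_i|=(1+o(1))a\rho=(1+\varepsilon+o(1))k$ with probability $1-o(1)$.
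\item By \eqref{eq:marked}, $\E\sum_{i<i'}|T_i\cap T_{i'}|\le a^2m(\tau/p)^2=\mathcal O(k\,a\tau)=o(k)$.
\item By \eqref{eq:entropy} and \eqref{eq:params}, $\E\sum_i\ln^+w(z^i)\le a\eta\ln(m)/p=o(k)$.
\end{itemize}
Apply Markov's inequality to the last two, and use $|\bigcup_iT_i|\ge\sum_i|T_i|-\sum_{i<i'}|T_i\cap T_{i'}|$. This proves the claim.

\emph{Change of measure.} Given the $a$ pairs, let $q$ be the $\nu$-probability that $y$ spares all of them. Write $\E'$ for the expectation over independent pairs with law $\nu'$. Then $\E'q=Z$, and under $Q$ the pairs have density $q/Z$. Convexity of $x\ln x$ gives
\[
\E_Q\ln q=\frac{\E'[q\ln q]}Z\ge\ln Z.
\]
Since $\ln q\le0$, it follows that $\E_Q[\ln q\mid\mathcal G]\ge(\ln Z)/Q(\mathcal G)$.

If $\mathcal G$ holds and all $b$ unshared vectors spare all the pairs, then $N\ge k$. Undoing the reweighting and applying Jensen's inequality once more,
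\[
P_\nu(N\ge k)\ge e^{-k}\,\E'\bigl[\mathbf 1_{\mathcal G}\,q^b\bigr]
=e^{-k}Z\,\E_Q\bigl[\mathbf 1_{\mathcal G}\,q^{b-1}\bigr]
\ge e^{-k}\,Q(\mathcal G)\,Z^{b/Q(\mathcal G)}.
\]
By \eqref{eq:Z}, we have $-b\ln Z\le(1+o(1))ab\beta$. Moreover,
\[
ab\beta=(1+\varepsilon)^2\frac{k^2b}{2am}\le(1+\varepsilon)^2\frac{k^2}{2\mu}.
\]
Since $k=o(k^2/\mu)$ and $\varepsilon$ is arbitrary, part (ii) follows. \qed

\end{document}
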